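# Online Dynamic Programming Speedups Beyond Rank One

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the dynamic program $h(n)=\min_{1\le j\le n}a(n,j)$ when row $n$ of $a$ is revealed only after $h(n-1)$ has been output. Bar-Noy, Golin and Zhang (Theory Comput. Syst. 45, 2009) achieved $O(1)$ amortized time per row when $a$ is Monge with a density matrix of rank one. They asked whether this is possible for any larger rank.

We give a deterministic real-RAM algorithm with $O(1)$ amortized time for rank two. It assumes that each column arrives with its factors, in a monotone form that always exists. Under the same assumption, we obtain $O(\log^{k-1}N)$ amortized time for $N$ rows and any fixed nonnegative rank $k\ge 3$.

We also prove lower bounds. Without the factors, rank two requires $\Omega(N^2)$ entries to be read. In the algebraic computation tree model, rank three requires $\Omega(N\log N)$ time even with factors, and linear total time for rank two forces some single row to take $\Omega(N)$ time.

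**Keywords** Dynamic programming · Monge property · Online algorithms

## 1 Introduction

Many dynamic programs have the form

$$h(n)=\min_{1\le j\le n}a(n,j),\qquad 1\le n\le N. \tag{1}$$

The array $a$ is *Monge* if $a(n,j)+a(n+1,j+1)\le a(n+1,j)+a(n,j+1)$ wherever these entries are defined. The classical linear-time algorithms for Monge arrays [2, 14] inspect later rows before they finish earlier ones. Bar-Noy, Golin and Zhang [3] avoided this lookahead for a subclass of Monge arrays. We enlarge that subclass and show where the enlargement must stop.

The rest of this section gives the definitions and the results. Section 2 relates them to density matrices and to earlier work. Section 3 contains the main algorithm. Section 4 treats higher ranks and lower bounds, Sect. 5 gives two applications, and Sect. 6 lists what remains open.

### 1.1 The Online Setting

In *step* $n$, an algorithm may evaluate any entry of rows $1,\dots,n$ in $O(1)$ time, and it must output $h(n)$. Row $n$ may depend on all earlier outputs, and $N$ is unknown. Our algorithms run on a real RAM with unit-cost $+,-,\times,/$ and comparisons. Inequalities between vectors are coordinatewise.

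**Definition 1** The array $a$ is *online Monge of order $k$* if there are $c_n\in\mathbb R$ and $\beta_n,\delta_j\in\mathbb R^k$, with $\beta_n\ge0$ and $\delta_1\ge\delta_2\ge\dots\ge\delta_N$, such that

$$a(n,j)-a(n-1,j)=c_n+\delta_j\cdot\beta_n,\qquad 1\le j<n\le N. \tag{2}$$

Order one is the online Monge property of [3]. We use the vector form of a condition from that paper, and keep its name.

(C3) The vector $\delta_j$ can be obtained in $O(1)$ time in step $j$.

The values $c_n$ and $\beta_n$ need not be given.

### 1.2 The Results

Theorem 4 of [3] solves the order-one problem in $O(1)$ amortized and $O(\log N)$ worst-case time per step, and it does not need (C3). Our main result extends the amortized bound to order two. As Sect. 2.1 explains, order two covers every Monge array with a density matrix of rank at most two.

**Theorem 2** *If $a$ is online Monge of order two and (C3) holds, then a deterministic online algorithm computes $h(1),\dots,h(N)$ in $O(N)$ total time.*

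The constant in this bound is large, and we make no claim of practicality. For higher orders we have a simpler algorithm that loses a polylogarithmic factor.

**Theorem 3** *Fix $k\ge2$. If $a$ is online Monge of order $k$ and (C3) holds, then a deterministic online algorithm computes $h(1),\dots,h(N)$ in $O(N\log^{k-1}N)$ total time.*

Unlike the theorem of [3], Theorem 2 assumes (C3) and has no logarithmic worst-case bound. Both differences are unavoidable, and the rank cannot be raised.

**Theorem 4**

(a) *An online algorithm for order two that sees only the entries of $a$ must read $\Omega(N^2)$ of them. This holds in expectation for randomized algorithms with error probability at most $1/3$.*

(b) *In the algebraic computation tree model, online Monge arrays of order two with (C3) admit no algorithm that has both $O(N)$ total time and $o(N)$ worst-case time per step.*

(c) *In the same model, solving (1) online for Monge arrays with a density matrix of rank at most three takes $\Omega(N\log N)$ time. This holds even if $a(n,j)=u_n\cdot v_j$ with $u_n,v_j\in\mathbb R^3$, all $v_j$ are known in advance, and $u_n$ is given in step $n$.*

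These theorems answer the question in Sect. 6 of [3]. If only entries are available, the linear-time speedup ends at rank one. If the column factors are supplied as in (C3), it extends to rank two. At rank three it fails even with factors.

## 2 More Background

### 2.1 Order and Rank

A Monge array can be written as

$$a(n,j)=P_n+Q_j+\sum_{m=n}^N\sum_{i=1}^jF_{mi}$$

with a nonnegative *density matrix* $F$ [3, 9]. Suppose that $F_{mi}=U_m\cdot V_i$ with nonnegative $U_m,V_i\in\mathbb R^k$. Then (2) holds with $\beta_n=U_{n-1}$ and $\delta_j=-\sum_{i\le j}V_i$. Conversely, (2) yields the density matrix $F_{mi}=\beta_{m+1}\cdot(\delta_{i-1}-\delta_i)$, where $\delta_0=\delta_1$ and $\beta_{N+1}=0$. This is the calculation of [3, Sect. 2.2], applied to each coordinate.

Thus $a$ has order $k$ exactly when it has a density matrix of nonnegative rank at most $k$. A nonnegative matrix of rank at most two has nonnegative rank at most two [11]. From rank three on, the two notions differ.

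### 2.2 Earlier Algorithms

SMAWK [2] requires the whole array. The algorithm of Larmore and Schieber [14] lets column $j$ depend on earlier outputs, but it still reads future rows. The algorithm of [3] is truly online and maintains a lower envelope of lines in a deque. Brewer, Brodal and Wang [7] support deque updates of such planar hulls in $O(1)$ worst-case time. These envelope methods concern order one.

We know of no published algorithm designed for higher orders, but general geometric structures apply. One keeps a list of columns whose current values increase, and stores a halfspace in $\mathbb R^k$ for each adjacent pair to detect when the pair changes order. Dynamic planar hulls [8] then give $O(\log N)$ amortized time for $k=2$. Dynamic three-dimensional hulls [10, 20] give polylogarithmic time for $k=3$. For $k\ge4$, the standard structures [1] take polynomial time per operation. Theorem 2 removes the logarithm for $k=2$, and Theorem 3 is polylogarithmic for every fixed $k$.

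### 2.3 Borrowed Ideas

We merge two envelopes by finding their bridge, as in [17], and we search for the bridge parametrically, as in [15]. Lemma 8 is a weak substitute for median isotonic regression (see [18]) and uses the quantile summaries of [16]. Lemma 11 is a kinetic tournament [4]. Its depth-based potential is of a kind known from kinetic heaps [12] and from the folklore "kinetic segment tree". Section 4.1 uses Fourier–Motzkin elimination and binomial queues [19]. Theorem 4(b) is a preprocessing–query tradeoff in the style of [6].

## 3 The Main Algorithm

### 3.1 Planes and a Moving Point

The following reduction works for every fixed $k$. In step $n\ge 2$, keep a maximal affinely independent subset of $\delta_1,\dots,\delta_{n-1}$. Find $c_n$ and $\beta_n\ge0$ satisfying (2) for these columns. This is a feasible linear program of constant size. Its solution satisfies (2) for all $j<n$, because both sides of (2) are affine functions of $\delta_j$. Put

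$$x_n=\sum_{i=2}^n\beta_i,\qquad C_n=\sum_{i=2}^nc_i,\qquad L_j(x)=a(j,j)-C_j+\delta_j\cdot(x-x_j).$$

Then $a(n,j)=C_n+L_j(x_n)$. So in step $n$ we receive a plane $L_n$ and a point $x_n\ge x_{n-1}$, and we must find a lowest plane at $x_n$. For $i<j$, the difference $L_j-L_i$ is nonincreasing in every coordinate.

For the rest of Sect. 3, let $k=2$ and write $x=(t,y)$ for the current point. A *future point* is any point $x'\ge x$. The notation $x<u$ means that both coordinates are strictly smaller.

The algorithm repeatedly merges neighboring planes, and then neighboring merged objects. Finishing a merge requires information about the future path of $x$, so merges have to wait. Processing their waiting conditions in sorted order would cost a logarithmic factor. We instead select, in linear time, a constant fraction of the merges whose conditions can be handled along one increasing chain of points. The rest are passed on to be treated in the same way. The number of objects then decreases geometrically, while the cost per object grows only polynomially in the number of merging rounds.

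### 3.2 Items

A *surface* is a continuous function $f$ on a closed quadrant that contains all future points. It comes with an index interval $[i,j]$, its *span*, such that $f-L_i$ and $L_j-f$ are nonincreasing in both coordinates. The plane $L_j$ has span $[j,j]$.

Write $f\prec g$, and call $g$ *later* than $f$, if the span of $f$ ends before the span of $g$ begins. Adding three nonincreasing differences gives

$$f\prec g\quad\Longrightarrow\quad g-f\text{ is nonincreasing in both coordinates.} \tag{3}$$

In this case $\min(f,g)$ is a surface whose span is the smallest interval containing both spans. The *last minimizer* of a $\prec$-ordered set at a point is the latest member that attains the minimum there.

If $f$ has span $[i,j]$, we *freeze* it at $\tau$ by setting

$$f^\tau(t,y)=f(\min(t,\tau),y)+\delta_i^{(1)}\max(t-\tau,0),\qquad f^\infty=f,$$

where $\delta_i^{(1)}$ is the first coordinate of $\delta_i$.

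**Lemma 5** *The function $f^\tau$ is a surface with the same span as $f$. It satisfies $f^\tau\ge f$, with equality for $t\le\tau$. Also $(f^\tau)^{\tau'}=f^{\tau'}$ for $\tau'\le\tau$.*

*Proof* With $\bar t=\min(t,\tau)$,

$$(f^\tau-L_i)(t,y)=(f-L_i)(\bar t,y),$$
$$(L_j-f^\tau)(t,y)=(L_j-f)(\bar t,y)+(\delta_j^{(1)}-\delta_i^{(1)})(t-\bar t).$$

Both right-hand sides are nonincreasing. The remaining claims follow from the first identity. □

**Definition 6** A plane is a *finished item* of height $0$. A *composite item* is a record consisting of finished items $f_1\prec f_2$ and numbers $y_0$ and $lo<hi\le\infty$. It represents the surface $\min(f_1,f_2)^{hi}$ on $[lo,\infty)\times[y_0,\infty)$. Its height is one more than the larger height of its two parts. It is *finished* if it also stores a function $Z$, affine or identically $\infty$, such that for all real $t\in[lo,hi]$ and $y\ge y_0$,

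$$y<Z(t)\Rightarrow f_1(t,y)\le f_2(t,y),\qquad y\ge Z(t)\Rightarrow f_2(t,y)\le f_1(t,y). \tag{4}$$

Records are never overwritten. To modify an item, we make a new record.

For items $f\prec g$, define the *crossing height*

$$Y_{f,g}(t)=\min\{y\ge y_0: g(t,y)\le f(t,y)\},$$

with $\min\emptyset=\infty$. Here $y_0$ is the second coordinate of the current point at the time the computation is started.

**Lemma 7** *Let $f\prec g$ be items of height at most $p$. Each can be evaluated in $O(p+1)$ time, and $Y_{f,g}(t)$ can be computed in $O((p+1)^2)$ time. As a procedure in the variable $t$, this computation branches only on signs of affine functions of $t$. On each computation path, its output is affine in $t$ or is $\infty$.*

*Proof* To evaluate a finished item, use (4) to descend into one part. To evaluate an unfinished item, evaluate both of its parts.

Suppose first that $f$ and $g$ are finished. If $g\le f$ at $(t,y_0)$, return $y_0$. Otherwise maintain $y^-<y^+$, initially $y_0$ and $\infty$, such that $g>f$ at height $y^-$, and $g\le f$ at height $y^+$ unless $y^+=\infty$.

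Descend through $f$ and then through $g$. At each composite, compute its threshold $\theta=Z(\bar t)$, where $\bar t$ is $t$ as truncated by the freezes met so far, including that of this composite. If $y^-<\theta<y^+$, compare $f$ and $g$ at $(t,\theta)$ and replace $y^-$ or $y^+$ by $\theta$. The interval now lies on one side of $\theta$, so we can descend into the corresponding part.

At the end, $f$ and $g$ are affine in $y$ between $y^-$ and $y^+$. Their slopes are constants and their intercepts are affine in $t$. Solve for the crossing, returning $\infty$ if the slopes are equal. We have made $O(p+1)$ evaluations, and every comparison has the stated form.

If $f$ or $g$ is unfinished, first compute its top threshold as the crossing height of its two finished parts. □

Fix a nondecreasing bound $D_p=O((p+1)^2)$ on the number of sign tests in this procedure.

A *search* for $f\prec g$ starts with $lo$ equal to the current $t$ and $hi=\infty$. It runs the procedure of Lemma 7 for an unspecified $t\in(lo,hi)$. It stops at the first test whose sign is not constant on this interval. The root $\tau\in(lo,hi)$ of that test is the *key* of the search. To *advance* the search, replace $lo$ or $hi$ by $\tau$ and run it again, in $O(D_p)$ time.

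Each advance settles at least one more test. After at most $D_p$ advances the search therefore finishes, with a function $Z$ that equals $Y_{f,g}$ on $(lo,hi)$. By continuity, the pair $f,g$ satisfies (4) on the closed interval.

Every composite item carries a search for its two parts, with the same $lo$, $hi$ and $y_0$. The item becomes finished when this search finishes.

### 3.3 Selecting a Chain

The data structure will be a tree. Each node receives a $\prec$-increasing stream of items, its *inputs*. Fix one node.

An input is *safe* if another input is strictly smaller at the current point. An unfinished input $f$ with key $\tau$ is *ripe* in either of two cases, and can then be advanced as indicated.

1. If $t\ge\tau$, set $lo=\tau$. The surface is unchanged on all future points.
2. If $t<\tau$ and $g(\tau,y)\le f(\tau,y)$ for some later input $g$, set $hi=\tau$. The surface becomes $f^\tau$.

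In the second case, (3) gives $g\le f$ at every future point with first coordinate at least $\tau$. So in both cases the advanced item $f'$ satisfies, on all future points,

$$f'\ge f,\quad\text{with equality wherever } f \text{ is the last minimizer of the inputs.} \tag{5}$$

To select items that will become ripe in a predictable order, we need a lemma about sequences.

**Lemma 8** *Given $m\ge1$ elements $z_1,\dots,z_m$ of a totally ordered set, one can find in $O(m)$ time triples $(i_r,i'_r,\sigma_r)$, $1\le r\le R$, with the following properties.*

- *$z_{i'_r}\le\sigma_r\le z_{i_r}$, and $\sigma_r$ is one of the given elements.*
- *The sequences $i_r$ and $i'_r$ are increasing, and $\sigma_r$ is nondecreasing.*
- *The sets $\{i_r,i'_r\}$ are pairwise disjoint.*
- *Either $i_r=i'_r$ for all $r$ and $R\ge3m/4$, or $i_r<i'_r$ for all $r$ and $R\ge m/576$.*

*Proof* Number the positions from $0$ in this proof.

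*Approximate medians.* For each dyadic interval $B=[b2^\ell,(b+1)2^\ell)\subseteq[0,m)$, we find an entry $\mu(B)$ such that at least a third of the entries of $B$ are $\le\mu(B)$ and at least a third are $\ge\mu(B)$.

Represent $B$ by a sorted sample whose members each have weight $2^{\max(0,\lfloor\ell/2\rfloor-1)}$. To obtain it, merge the samples of the two halves of $B$, and keep every second member when the weight doubles. Such a halving changes the total weight on either side of any threshold by at most the old weight. Halvings occur at $\ell=4,6,\dots$, so the accumulated error is at most

$$|B|\sum_{\ell=4,6,\dots}2^{-\ell/2-2}=|B|/8.$$

Hence the sample median serves as $\mu(B)$. The samples have size $O(2^{\ell/2})$, so the total time is $O(m)$.

*Blocks.* Let $B_\ell(j)$ be the first dyadic interval of length $2^\ell$ that starts at or after $j$, if one exists inside $[0,m)$. It lies within the first $2^{\ell+1}-1$ positions from $j$. Put $\varphi(j)=\min_\ell\mu(B_\ell(j))$. Let $e(j)$ be the last position of the minimizing interval, with ties broken toward smaller $\ell$. Since $B_\ell(j)$ depends only on $\lceil j/2^\ell\rceil$, one pass from large $\ell$ to small $\ell$ computes all these values in $O(m)$ time.

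At least a sixth of the entries in $[j,e(j)]$ are $\le\varphi(j)$. Every interval $P\subseteq[0,m)$ starting at $j$ contains some $B_\ell(j)$ with $2^\ell>|P|/4$. So at least a twelfth of the entries in $P$ are $\ge\varphi(j)$.

Starting from $j=0$, cut the sequence into segments $[j,e(j)]$. Combine consecutive segments into *blocks*. The value $\sigma$ of a block is $\varphi$ at its first position, and a new block begins when a segment has $\varphi(j)>\sigma$. Thus block values increase. Call an entry *high* if it is $\ge\sigma$, and *low* if it is $\le\sigma$. At least a sixth of each block is low, and at least a twelfth of each of its prefixes is high.

*Triples.* The entry of a one-element block equals the value of the block. If there are at least $3m/4$ such blocks, output them.

Otherwise the longer blocks cover at least $m/4$ positions. Consider such a block, of length $b$. If $b\ge24$, its first $\lceil b/12\rceil$ positions contain at least $b/144$ high entries, and the remaining positions contain at least $b/12-1\ge b/24$ low entries. Match $\lceil b/144\rceil$ of each kind in order.

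If $2\le b<24$, one pair suffices. The first entry is high. A later low entry exists in the second segment, if there is one. If there is only one segment, then the tie-breaking rule gives $z_j>\varphi(j)$ at its first position $j$, so its low entries come later. □

**Lemma 9** *There is a constant $c>0$ with the following property. Let $f_1\prec\dots\prec f_m$, $m\ge1$, be unfinished inputs of height at most $p$, whose keys exceed the current $t$. In $O(mD_p)$ time one can find $R\ge cm$ disjoint groups $G_1,\dots,G_R$ of these items, and points*

$$u_1\le v_1\le u_2\le v_2\le\dots\le u_R\le v_R,$$

*possibly with infinite coordinates, such that the following hold now and in all later steps.*

(i) *If $x<u_r$, every member of $G_r$ is safe.*

(ii) *If $x\not<v_r$, a member of $G_r$ is ripe, and it can be identified in $O(1)$ time.*

(iii) *Each $G_r$ has a designated leader, whose key is at least the first coordinate $s_r$ of $v_r$. Each $s_r$ is finite and exceeds the value of $t$ at the time of selection.*

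(iv) *The members of a group have distinct roles from $\{1,2,3,4\}$, with the leader in role 1. The items in any one role are $\prec$-increasing in $r$.*

*Proof* Apply Lemma 8 to the keys, obtaining triples $(i_q,i'_q,\sigma_q)$ for $1\le q\le M$, where $M\ge m/576$. *Unit* $q$ consists of the *leader* $g_q=f_{i_q}$, whose key is at least $\sigma_q$, and the *follower* $f_{i'_q}$, whose key is at most $\sigma_q$. The two may coincide. For $q<q'$, all members of unit $q'$ are later than $g_q$. Define

$$H(q,q')=\min\{Y_{g_q,g}(\sigma_q):g\text{ in unit }q'\}.$$

By (3), the following hold in this and every later step.

- (U1) If $t\ge\sigma_q$, the follower of unit $q$ is ripe.
- (U2) If $y\ge H(q,q')$, the leader $g_q$ is ripe.
- (U3) If $x<(\sigma_q,H(q,q'))$, all members of unit $q'$ are safe.

If $M\le4$, output unit 1 as the only group, with $u_1=(-\infty,-\infty)$ and $v_1=(\sigma_1,\infty)$. Otherwise put $\eta_q=H(q,q+1)$ and apply Lemma 8 to $\eta_1,\dots,\eta_{M-1}$. There are two cases.

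*Case 1: the triples have equal indices.* Then $\eta_q$ is nondecreasing on a set $S$ of at least $3(M-1)/4$ indices. At least $(M-1)/2-1\ge(M-1)/4$ indices $q$ satisfy $q-1,q\in S$. For each of them, take unit $q$ as a group, with

$$u=(\sigma_{q-1},\eta_{q-1}),\qquad v=(\sigma_q,\eta_q).$$

These points form a chain. Property (i) follows from (U3), and (ii) from (U1) and (U2).

*Case 2: the triples are $(q,q',\eta)$ with $q<q'$ and $\eta_{q'}\le\eta\le\eta_q$.* For each triple put

$$u=(\sigma_q,\eta),\qquad v=(\sigma_{q+1},\eta).$$

These points form a chain, because $q$ increases and $\eta$ does not decrease from one triple to the next. By (U3), unit $q+1$ is safe when $x<u$. By (U1), it has a ripe member when $t\ge\sigma_{q+1}$. It remains to provide a ripe member when $y\ge\eta$.

- If $q'=q+1$ or $H(q+1,q')\le\eta$, take unit $q+1$ as the group. By (U2), its leader is ripe when $y\ge\eta$.
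- Otherwise take the union of units $q+1$ and $q'$. When $x<u$, we have $x<(\sigma_{q+1},H(q+1,q'))$, so unit $q'$ is also safe. When $y\ge\eta\ge\eta_{q'}$, its leader is ripe.

A unit occurs at most once as $q+1$ and at most once as $q'$. Each group therefore meets at most two others, and a greedy scan retains a disjoint third of them.

In every case, the leader and follower of the first unit of a group get roles 1 and 2. Those of the second unit, if present, get roles 3 and 4. A follower that coincides with its leader gets no separate role. Properties (iii) and (iv) follow, and $R=\Omega(M)$. □

### 3.4 Updating the Tree

The tree has two kinds of nodes, and a node is created when it first receives an item. Each node sends items to its children and keeps at most four inputs *active*. We will ensure that

$$\text{every input that is neither sent nor active is safe.} \tag{6}$$

#### 3.4.1 Pairing Nodes

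A pairing node has one child and takes its inputs two at a time. The first input of a pair stays active until the second arrives. If both are finished, the node sends a new composite item with these two parts and $hi=\infty$. Otherwise it sends both inputs unchanged.

#### 3.4.2 Filter Nodes

A filter node has children $0,1,2,3,4$. New inputs enter a *buffer*. Whenever the buffer is nonempty and no *epoch* is running, the node takes the entire buffer as a *batch*.

**Starting an epoch.** Advance each item of the batch as long as it is unfinished and its key is at most $t$. This does not change any surface on future points. If all items are now finished, send them in order to child 0 and start no epoch.

Otherwise apply Lemma 9 to the unfinished items. Send all items outside the groups, in order, to child 0. Put $\rho=\lceil R/2\rceil$ and $s=s_\rho$. Call the leaders of $G_\rho,\dots,G_R$, as they are at this moment, the *guards*.

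**Releasing groups.** The first unsent group $G_r$ is active. Whenever $x\not<v_r$, advance a ripe member of $G_r$ and send each member to the child numbered by its role. Repeat this until $x<v_r$ for the first unsent group, or no group remains. All later groups are then safe by Lemma 9(i).

**Ending an epoch.** After releasing groups and buffering new inputs, end the epoch if either of the following holds.

- (E1) $t\ge s$.
- (E2) $t<s$, and the last minimizer at $(s,y)$ among the guards and the buffer is a buffer item.

Under (E2), every unsent guard is ripe, since its key is at least $s$. Advance all these guards. Under either condition, then send all remaining groups, in order, to the children given by the roles.

While neither condition holds, some guard is strictly smaller at $(s,y)$ than every buffer item. By (3), the buffer is safe. This proves (6).

Each child receives a $\prec$-increasing stream, by Lemma 9(iv) and because batches follow one another in this order. Moreover,

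$$\text{when an epoch ends, at least }R/2\text{ of its groups have had a member advanced.} \tag{7}$$

Indeed, under (E1) the groups $G_1,\dots,G_\rho$ have all been released with an advance. Under (E2), each of $G_\rho,\dots,G_R$ either was released with an advance or has just had its leader advanced.

**Testing (E2).** While $t<s$, we use the one-dimensional envelope method of [3] on the vertical line with first coordinate $s$. Keep a list $e_1\prec\dots\prec e_w$ with breakpoints $y=\theta_0<\theta_1<\dots<\theta_{w-1}$. The invariant is that $e_i$ is the last minimizer from height $\theta_{i-1}$ up to, but excluding, the next breakpoint.

When $y$ increases, delete $e_1$ as long as $y\ge\theta_1$. To append $g$, delete $e_w$ as long as the list is nonempty and $Y_{e_w,g}(s)\le\theta_{w-1}$. Then add $g$, unless its crossing height with the remaining last item is $\infty$. These rules preserve the invariant by (3).

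We append the guards first and then each new buffer item. This takes $O(1)$ amortized crossing computations per item. Condition (E2) holds exactly when $e_1$ is a buffer item.

#### 3.4.3 Phases

The levels of the tree are divided into phases $p=0,1,2,\dots$. Phase $p$ consists of

$$\Lambda_p=\lceil(2D_p/c)\ln(4D_p)\rceil$$

levels of filter nodes, followed by one level of pairing nodes. The root receives $L_1,L_2,\dots$. Inputs in phase $p$ have height at most $p$, and nodes in phase $p$ have depth $O((p+1)^4)$.

**Lemma 10** *During the first $N$ steps, the nodes on any one level of phase $p$ receive at most $(3/4)^pN$ items in total.*

*Proof* Let the first level of phase $p$ receive $J$ items. Filter levels do not increase this number. Write $D=D_p$. Give a finished item *debt* $0$. Give an unfinished item debt $D$ minus the number of advances its search has had. This debt lies in $[1,D]$, and an advance reduces it by at least one.

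Consider a batch that has $m$ unfinished items after its initial advances. Its debt $W$ at that point is at most $Dm$. If its epoch has ended, then by (7) the debt sent from this batch is at most $W-R/2$. The same holds if the epoch is still running, since every group has then either had a member advanced or not been sent. Since $R\ge cm\ge cW/D$, the debt sent is at most $(1-c/(2D))W$.

Thus each filter level multiplies the total debt by at most $1-c/(2D)$. The pairing level receives debt at most $DJ/(4D)=J/4$, and hence at most $J/4$ unfinished items. It sends one item per pair, plus one more for each pair that contains an unfinished item. This is at most $J/2+J/4$ items. □

In particular, the tree is always finite.

### 3.5 Finding the Minimum

Each node maintains a *champion*, an input that attains the minimum of all its inputs at the current point. The champion of the root gives $h(n)$.

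The *candidates* of a node are its active inputs, together with the one or two inputs from which the champion of each child was made. There are $O(1)$ candidates.

If the champions of the children are correct, some candidate is a minimizer. To see this, let $f$ be the last minimizer of the inputs. It is not safe, so by (6) it is active or has been sent. If it is active, it is a candidate. If it has been sent, then by (5) or the pairing rule, some child has an input of value $f(x)$. The champion of that child has value at most $f(x)$. So does one of the inputs from which that champion was made, again by (5) or the pairing rule.

To update the champion, choose the last minimizer among the candidates and the previous champion. The previous champion was a minimizer at an earlier point, so by (3) no earlier input is smaller than it now. Hence champions move only forward in the order $\prec$.

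Consequently, a node with $I$ inputs has at most $I$ champions. Its children have at most $I$ inputs in total, so its candidate set changes $O(I)$ times.

We cannot afford to update every champion in every step. For the champion $f$ and each later candidate $g$, the node therefore runs a separate search for $f\prec g$, called a *watch*. All its watches are restarted when its champion or its candidate set changes. A watch with key $\tau$ is advanced as follows:

- if $t\ge\tau$, set $lo=\tau$;
- otherwise, if $y\ge Y_{f,g}(\tau)$, set $hi=\tau$.

If neither rule applies, then $f(x)<g(x)$ by (3). A finished watch waits for $t\ge hi$ or $y\ge Z(t)$. By (3) and (4), either condition implies $g(x)\le f(x)$, and while both fail we have $f(x)\le g(x)$.

### 3.6 Alarms

Everything a node waits for is a condition of the form $t\ge\tau$ or $y\ge Z(t)$, with $Z$ affine and possibly constant. We call these conditions *alarms*. A node has $O(1)$ of them: two for its active group, one for (E1), one for the first breakpoint of its list, and two for each watch.

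**Lemma 11** *The alarms can be maintained so that inserting or deleting an alarm of a node at depth $d$ takes $O((d+1)^3)$ amortized time. In each step, all alarms that hold can be found and deleted in $O(1)$ amortized time beyond the cost of these deletions.*

*Proof* Give each node a constant number of slots. Expand the tree into a binary tree whose leaves are the slots, so that the slots of a node at depth $d$ have depth $O(d+1)$. Create vertices on first use, and count their depths from 1. Alarms $t\ge\tau$ are handled by storing the least $\tau$ in each subtree.

For the other alarms, keep a clock, equal to $t$ between steps. Each internal vertex stores one of the lines $Z$ stored by its children, namely one that is lowest at the clock time. A vertex is *unstable* if its other child has a line of strictly smaller slope. Its *expiry* is then the time at which the two lines meet. Each vertex also stores the least expiry in its subtree.

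To move the clock to the new $t$, process the expiries up to $t$ in chronological order. Suppose a vertex of depth $e$ expires. It switches to the other line and becomes stable. The new line replaces the old one at all ancestors that stored the old one. The two lines have equal values at this time and the new slope is smaller, so none of these ancestors changes from stable to unstable. Only the next ancestor above them can do so. Finding the vertex and updating its root path takes $O(e)$ time.

Use as potential the sum of the squared depths of the unstable vertices. The event just described decreases it by at least $e^2-(e-1)^2\ge e$, which pays for the event. Updating a leaf of depth $e$ takes $O(e)$ time and increases the potential by $O(e^3)$.

Once the clock equals $t$, the root shows in $O(1)$ time whether any alarm holds, and identifies one if so. □

### 3.7 Running Time

In step $n$, we find the alarms that hold at $x_n$ and mark their nodes and all ancestors of those nodes. We then give $L_n$ to the root and visit it. A *visit* to a node has three stages.

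1. Apply the rules of Sect. 3.4 to the current point and the new inputs, until no rule applies.
2. Visit every child that is marked or has received new items.
3. Update the champion, restart the watches if necessary, advance them as far as possible, and reset the alarms of the node.

After stage 3, the champion is strictly smaller than every later candidate, and none of the node's alarms holds.

*Proof of Theorem 2* Consider a node that is not visited in some step. None of its alarms holds, it has no new inputs, and its candidates are unchanged. So (6) remains true. Its watches show that no later candidate is smaller than its champion, and (3) shows the same for earlier candidates. For visited nodes, Sect. 3.5 applies directly. By induction from the leaves upward, all champions are correct.

Now consider a node of phase $p$ that receives $I$ inputs. Each input belongs to at most one batch and enters the list of Sect. 3.4.2 at most twice, once as a buffer item and once as a guard. The node starts $O(I)$ watches, each of which is advanced at most $D_p$ times. Its work on batches, lists and watches is therefore $O(ID_p^2)$.

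Whenever one of its alarms holds, one of the following occurs: a group is released, a list item is deleted, an epoch ends, a watch advances, or the champion or candidate set changes. This happens in $O(ID_p)$ steps.

Each such step, and each arrival of an input, accounts for at most one visit to the node and to each of its $O((p+1)^4)$ ancestors. Every visit is accounted for in this way. Beyond the work already counted, each of these visits takes $(p+1)^{O(1)}$ amortized time, by Lemmas 7 and 11. So the total cost charged to the node is $I\,(p+1)^{O(1)}$.

Phase $p$ has $(p+1)^{O(1)}$ levels. By Lemma 10, the total time is

$$O(N)+N\sum_{p\ge0}(3/4)^p(p+1)^{O(1)}=O(N).$$

The algorithm never uses the value of $N$. □

## 4 Extensions and Limits

### 4.1 Higher Orders

We use the reduction of Sect. 3.1 with a fixed $k\ge2$. A *form* is an affine function on $\mathbb R^k$ whose linear coefficients are nonnegative. Its *support* is the set of coordinates with positive coefficients. A form *fires* when it becomes nonnegative at the current point, after which it stays nonnegative.

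The next lemma lets us learn which of two forms fires first by waiting for simpler forms.

**Lemma 12** *Given nonconstant forms $A,A'$, one can compute in $O(1)$ time forms $B,B'$, each supported on a proper subset of the union of the supports of $A$ and $A'$, such that at every point:*

(i) *$B\ge0$ and $A\ge0$ imply $A'\ge0$;*

(ii) *$B'\ge0$ and $A'\ge0$ imply $A\ge0$;*

(iii) *$B<0$ and $B'<0$ imply $A<0$ and $A'<0$.*

*Proof* For each coordinate in the union of the supports, consider the pair of its coefficients in $A$ and $A'$. Let $(p,q)$ be a pair minimizing $q/p\in[0,\infty]$, and let $(p',q')$ be a pair maximizing this ratio. Both forms are nonconstant, so $p>0$ and $q'>0$. Put

$$B=pA'-qA,\qquad B'=q'A-p'A'.$$

These have nonnegative linear coefficients, and each has coefficient zero at its defining coordinate. Claims (i) and (ii) are immediate. With $\Delta=pq'-p'q\ge0$, we have $p'B+pB'=\Delta A$ and $q'B+qB'=\Delta A'$, which gives (iii). □

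**Lemma 13** *Suppose that $O(N)$ forms, each with support of size at most $k-1$, are inserted during $N$ steps. In $O(N\log^{k-1}N)$ total time, each can be reported in the first step in which it is present and nonnegative.*

*Proof* Constant forms are reported at once or discarded. For each nonempty support, keep the forms with that support in binomial trees. We maintain the invariant that at all future points, a child is nonnegative only if its parent is.

Some roots are *exposed*, at most one of each rank. We test a root when it becomes exposed, and once in each later step while it remains exposed. A new form is an exposed root of rank zero. When an exposed root fires, report it, delete it, and expose its children.

When two exposed roots $A,A'$ have equal rank, withdraw both and create a *pending link*. Insert the forms $B,B'$ of Lemma 12 into the structures for their smaller supports. When the first of these is reported, Lemma 12(i) or (ii) tells us which root may be made a child of the other. Link the trees accordingly and expose the new root.

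When no work remains in a step, no unreported form is nonnegative. This follows by induction on the size of the support. Exposed roots are negative by the test, the roots in a pending link are negative by Lemma 12(iii), and their descendants are negative by the invariant.

Suppose that $m$ forms are inserted with a given support. Ranks are at most $\log_2m$, so insertions and deletions create $O(m\log(m+1))$ trees. This also bounds the number of links, completed or pending, and each link inserts two forms of smaller support. By downward induction on $s$, there are $O(N\log^{k-1-s}N)$ forms with support of size $s$. Testing the exposed roots adds $O(\log N)$ time per step. □

*Proof of Theorem 3* Keep a list $e_1\prec\dots\prec e_w$ of planes, and append each new plane to it. Each difference $A_i=e_i-e_{i+1}$ is a form. We delete only planes that cannot be the last minimizer at any future point.

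If $A_i$ is constant, delete $e_i$ when $A_i\ge0$, and delete $e_{i+1}$ otherwise. Whenever three planes become consecutive and both differences are nonconstant, apply Lemma 12 to $A=A_i$ and $A'=A_{i+1}$. Insert $B$ and $B'$ into the structure of Lemma 13. Act on the first of the two to be reported, provided the triple is still consecutive.

- If it is $B$, delete $e_{i+1}$. At every future point, either $e_i<e_{i+1}$ or $e_{i+2}\le e_{i+1}$.
- If it is $B'$, keep the triple. From now on, $A_i<0$ implies $A_{i+1}<0$.

Also delete $e_1$ whenever $A_1\ge0$.

When no work remains, either the list has one member or $A_1<0$. In the second case all $A_i$ are negative, by induction on $i$, using Lemma 12(iii) for triples that are still waiting. Hence $e_1$ is a minimizer. Each insertion or deletion creates $O(1)$ new triples, so Lemma 13 gives the time bound. □

### 4.2 Condition (C3) Is Necessary

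*Proof of Theorem 4(a)* Start with $a(n,j)=jN^{-n}$, regarded as a full $N\times N$ array. It has order one, with $\delta_j=-j$. For any $2\le j_0\le n_0\le N$, form a second array by changing entry $(n_0,j_0)$ to zero and making all later rows copies of row $n_0$.

In the modified row, each entry exceeds its left neighbor by at most $N\cdot N^{-n_0}$. This is exactly the gap between neighbors in the preceding row. So the difference of these two rows is nonincreasing in $j$. Use this difference as a second coordinate of $\delta_j$, with $\beta_{n_0}=(0,1)$ and $\beta_n=0$ for $n>n_0$. Thus the second array has order two.

Through step $n_0$, the two arrays differ in only one entry, but they have different values of $h(n_0)$. On the first array, the algorithm must therefore read this entry with probability at least $1/3$. Summing over all pairs $(n_0,j_0)$ gives the bound. □

### 4.3 The Worst-Case Bound Cannot Be Kept

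We use Ben-Or's theorem [5]: an algebraic computation tree that decides membership in a subset of $\mathbb R^n$ with $\kappa$ connected components has depth at least $c_1\log\kappa-c_2n$, for absolute constants $c_1,c_2>0$.

*Proof of Theorem 4(b)* Let $N=n+1$ and $s_1,\dots,s_n,u\in[0,1/2]$. For $j\le i\le n$, put

$$a(i,j)=j+s_j^2,\qquad\delta_j=-(j+s_j,\;j-s_j).$$

The vectors $\delta_j$ are nonincreasing. For the last step, take $\beta_N=(1/2+u,\,1/2-u)$, $c_N=u^2$, $a(N,N)=1$ and $\delta_N=-(N,N)$. Then $a(N,j)=(s_j-u)^2$ for $j\le n$. So $h(N)=0$ exactly when $u$ is one of the $s_j$.

Suppose that the first $n$ steps take $O(n)$ time and that the last takes at most $T$. Run the first $n$ steps once. From the resulting state, run the last step separately for each $u=i/(2m)$ with $1\le i<m$. In $O(n)+O(mT)$ time, this decides whether all the $s_j$ avoid these values. That subset of $[0,1/2]^n$ has $m^n$ components. Taking $m$ to be a sufficiently large constant gives $T=\Omega(n)$. □

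### 4.4 Rank Three

*Proof of Theorem 4(c)* Let $K=32N^2$. For $s\in[1,N]$, define

$$b_1(s)=0,\qquad b_j(s)=K^j\bigl(8(s-j)^2-1\bigr)\quad(2\le j\le N).$$

Row $n$ of the array will be $a(n,j)=K^{-n}b_j(s_n)$, for a number $s_n$ chosen by the adversary. Each row is a linear combination of three fixed rows, with coefficient vector $u_n=K^{-n}(1,s_n,s_n^2)$.

For every $s\in[1,N]$, we have $b_j(s)-b_{j-1}(s)\le K^{j+1}/2$. If $s\in\mathbb Z+\frac12$, then also $b_j(s)-b_{j-1}(s)\ge3K^j/4$. So if $s_1,\dots,s_{n-1}\in\mathbb Z+\frac12$, the first $n$ rows form a Monge array for *every* choice of $s_n$. We can complete it to an $N\times N$ Monge array by repeating row $n$. Its mixed differences, padded with zeros, form a density matrix of rank at most three.

Fix such a history. In step $n$, the algorithm is a computation tree in the single variable $s=s_n$. Its output is zero for $s=3/2,5/2,\dots,n-1/2$ and negative for $s=2,3,\dots,n-1$.

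Suppose that it takes at most $T$ operations on each of these half-integers. The tree has at most $3^T$ paths of length at most $T$. Along each of them, it computes rational functions of $s$ of degree $2^{O(T)}$. The set of $s$ on which it outputs zero within $T$ operations is therefore a union of $2^{O(T)}$ intervals. This set has at least $n-1$ components, so $T=\Omega(\log n)$.

In each step the adversary chooses the most expensive of these half-integers. The total time is $\Omega(N\log N)$. □

## 5 Applications

### 5.1 Lot Sizing with a Shared Setup

Consider the lot-sizing model of Wagner and Whitin [13] with $k$ products. An order in period $j$ has a shared setup cost $K_j$ and covers the demand for all products until the next order. Let $d_l\in\mathbb R^k_{\ge0}$ be the demand in period $l$. Let $H_l\in\mathbb R^k$ list the cumulative unit holding costs up to period $l$, so that $H_1\le H_2\le\cdots$. With an order in period 1 and $h(0)=0$, the optimal cost satisfies

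$$h(n)=\min_{1\le j\le n}\Bigl\{h(j-1)+K_j+\sum_{l=j}^n d_l\cdot(H_l-H_j)\Bigr\}.$$

Prefix sums give each entry in $O(1)$ time. Equation (2) holds with $\beta_n=d_n$, $\delta_j=-H_j$ and $c_n=d_n\cdot H_n$, and so does (C3). As periods arrive, the optimal cost can therefore be updated in $O(1)$ amortized time for two products, and in $O(\log^{k-1}N)$ amortized time for any fixed $k\ge3$.

### 5.2 Medians on a Directed Line

In the online $D$-median problem of [3, Sect. 5.1], users arrive from left to right and are served from the left. Suppose there are two kinds of traffic, each with its own nonnegative edge lengths. User $l$ then has a weight vector $w_l\ge0$ and a position vector $v_l$ in $\mathbb R^2$, with $v_1\le v_2\le\cdots$.

Serving users $j,\dots,n$ from $j$ costs $\sum_{l=j}^nw_l\cdot(v_l-v_j)$. Each of the $D$ layers of the dynamic program therefore has order two, with $\beta_n=w_n$ and $\delta_j=-v_j$. By Theorem 2, the optimal cost can be maintained in $O(D)$ amortized time per user. This matches the amortized bound of [3] for one kind of traffic.

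## 6 Open Problems

Theorem 4(c) concerns the ordinary rank of the density matrix. It does not rule out $O(1)$ amortized time under (C3) for order three, or even for every fixed order, and we do not know whether that is achievable.

Theorem 2 needs the column vectors in coordinates in which they are nonincreasing. Can the same bound be obtained when a rank-two factorization arrives online in an arbitrary basis? It would also be useful to find a linear-time algorithm for order two with small constants.
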